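\documentclass[a4paper,12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb,mathrsfs,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{ex}{Example}
\newtheorem*{asmp}{Model Assumptions}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\uPi}{\mathsf{\Pi}}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\action}{\mathbb{A}}
\newcommand{\cred}{\mathscr{C}}
\newcommand{\ratio}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\title{Reliable decision-making with possibilistic\\ inferential models: a two-point proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A possibilistic inferential model (IM) judges an action by its upper expected loss. The main theorem of Martin, Prim, and Williams says that, simultaneously over all actions, this assessment is rarely much smaller than that of a quasi-oracle. Their proof goes through the representation of the upper expectation as a Choquet integral. This note proves the theorem in full by averaging the loss over two points, using only the definition of the upper expectation. The argument also gives a slightly stronger statement, which closes a gap in the passage from the quasi-oracle to the oracle. As a complement, the large-sample agreement of the IM and oracle assessments is proved, under modified regularity conditions, without a Bernstein--von Mises theorem.

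\smallskip

\emph{Keywords and phrases:} credal set; oracle; possibility measure; risk; validity.
\end{abstract}

\section{Introduction}
\label{S:intro}

A decision-maker who acts on a data-driven assessment of risk needs to know that the assessment seldom falls far short of the loss actually at stake. Since the action is chosen after the data are seen, the guarantee has to cover all actions at once. {\em Inferential models} \citep[IMs;][]{ml2013} come with a calibration property for inference, called {\em validity}, and the main result of \citet[][Theorem~1]{mpw} turns it into a guarantee of this kind. With probability at least $1-\alpha$, no action receives an IM assessment below $\alpha$ times that of a {\em quasi-oracle}, who is told which parameter values the IM finds more plausible than the truth. The same holds after the plug-in loss is subtracted from both assessments.

The proof in that paper writes the IM's upper expected loss as a Choquet integral and then establishes a Markov inequality for the integral. The purpose of this note is to show that both steps can be omitted. An upper expectation is a supremum over a set of distributions, so to bound it from below it is enough to exhibit one member of the set. A suitable member is obtained by starting with a point mass at the maximum likelihood estimator and moving some of the mass to one other point. After the definitions and earlier work are reviewed in Section~\ref{S:background}, this proof is given in Section~\ref{SS:finite}. Sections~\ref{SS:examples}--\ref{SS:compare} show what else it yields and compare it with the original.

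\citet{mpw} also give a complementary result, that the IM and oracle assessments merge as the sample size grows, which they deduce from a possibilistic Bernstein--von Mises theorem. Section~\ref{SS:large} gives a version that needs only the law of large numbers and Markov's inequality. Unlike the main theorem, this version has hypotheses that differ from the original ones, and an example in Appendix~\ref{A:details} shows that some change is necessary. Concluding remarks are in Section~\ref{S:conclusion}.

\section{Background}
\label{S:background}

\subsection{Setup and notation}

Data $X$ follow a model $\{\prob_\theta: \theta \in \TT\}$ with densities $p_\theta$, and $\Theta$ denotes the true parameter value. For an observation $x$, the maximum likelihood estimator is $\hat\theta_x$ and the relative likelihood is $R(x,\theta) = p_\theta(x)/\sup_\vartheta p_\vartheta(x)$. As in \citet{mpw}, the finite-sample results presuppose that $\hat\theta_x$ exists. Write $\delta_\theta$ for the point mass at $\theta$ and $\Q f$ for $\int f \, d\Q$. Losses, hypotheses, and $R(\cdot,\theta)$ are assumed measurable. If an event involving all actions is not measurable, then its probability is understood as an outer probability.

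\subsection{Possibilistic inferential models}

The likelihood-based IM has contour and possibility measure
\begin{equation}
\label{eq:contour}
\pi_x(\theta) = \prob_\theta\{R(X,\theta) \leq R(x,\theta)\}, \qquad \uPi_x(H) = \sup_{\theta \in H} \pi_x(\theta),
\end{equation}
with $\uPi_x(\varnothing)=0$. Two properties of the contour are needed. The first is $\pi_x(\hat\theta_x) = 1$, which holds because $R \leq 1 = R(x,\hat\theta_x)$. The second is validity:
\begin{equation}
\label{eq:valid}
\prob_\theta\{\pi_X(\theta) \leq \alpha\} \leq \alpha, \quad \theta \in \TT, \; \alpha \in [0,1].
\end{equation}
This is the usual property of a p-value. Indeed, if $F$ is the distribution function of $R(X,\theta)$ under $\prob_\theta$, then the event in \eqref{eq:valid} is an increasing union of events $\{R(X,\theta) \leq r_k\}$ with $F(r_k) \leq \alpha$. The finite-sample results below hold for any contour with these two properties.

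The IM's {\em credal set} $\cred(\uPi_x)$ consists of the probability measures $\Q$ on $\TT$ such that $\Q(H) \leq \uPi_x(H)$ for every $H$.

\subsection{Decision theory}
\label{SS:decision}

Each action $a \in \action$ has a loss function $\ell_a: \TT \to [0,\infty)$. Its IM assessment is defined \citep[][Eq.~7]{mpw} as the upper expectation
\begin{equation}
\label{eq:upper}
\uPi_x \ell_a = \sup\{\Q \ell_a: \Q \in \cred(\uPi_x)\}.
\end{equation}
A representation theorem, for which \citet{mpw} refer to \citet{tdc2014}, identifies this supremum with the Choquet integral
\begin{equation}
\label{eq:choquet}
\int_0^1 \sup\{\ell_a(\vartheta): \pi_x(\vartheta) > s\} \, ds.
\end{equation}
No proof below uses this representation. For readers who prefer to take \eqref{eq:choquet} as the definition, Appendix~\ref{AA:choquet} checks that the main theorem carries over.

The reliability theorem originates in \citet{martin2021}, which drew on \citet{grunwald2018}. Related guarantees based on e-values or confidence sets are given by \citet{grunwald2023}, \citet{martin2024}, and \citet{ac2025}. In particular, Gr\"unwald's risk bound is a supremum of weighted losses, a functional that goes back to \citet{shilkret1971}.

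Two-point distributions are not new either. They are a standard way to check that a possibility measure is the upper envelope of its credal set; see \citet{mm2018} for the extreme points of such sets. \citet{wd2026} obtain two-point worst-case distributions for decisions based on a single prediction set. The contribution here is the observation that such distributions suffice for the whole reliability theorem.

\section{IMs and decision-making}
\label{S:main}

\subsection{Risk assessment properties: finite-sample}
\label{SS:finite}

When the true value is $\theta$, the oracle assesses action $a$ by $\ell_a(\theta)$, and the quasi-oracle by
\[ L_a(x,\theta) = \sup\{\ell_a(\vartheta): \pi_x(\vartheta) > \pi_x(\theta)\}. \]
If $\pi_x(\theta)=1$, then the set is empty and, as in the original proof, $L_a(x,\theta)$ is taken to be $\ell_a(\hat\theta_x)$. We can also allow a more cautious quasi-oracle, who includes ties:
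\[ L_a^+(x,\theta) = \sup\{\ell_a(\vartheta): \pi_x(\vartheta) \geq \pi_x(\theta)\}. \]
Thus $\ell_a(\hat\theta_x) \leq L_a(x,\theta) \leq L_a^+(x,\theta)$. A ratio with denominator zero, or of the form $\infty/\infty$, is read as $+\infty$, so that it does not affect an infimum. Also, $0 \cdot \infty = 0$. The statement for $L_a$ below is Theorem~1 of \citet{mpw}.

\begin{theorem}
\label{thm:main}
For any family $\{\ell_a: a \in \action\}$ of non-negative losses, let
\[ \ratio(x,\theta) = \inf_{a \in \action} \frac{\uPi_x\ell_a - \ell_a(\hat\theta_x)}{L_a(x,\theta) - \ell_a(\hat\theta_x)} \quad \text{and} \quad \ratio_0(x,\theta) = \inf_{a \in \action} \frac{\uPi_x\ell_a}{L_a(x,\theta)}. \]
Both are non-negative and, for all $\alpha \in [0,1]$,
\[ \sup_\theta \prob_\theta\{\ratio(X,\theta) \leq \alpha\} \leq \alpha \quad \text{and} \quad \sup_\theta \prob_\theta\{\ratio_0(X,\theta) \leq \alpha\} \leq \alpha. \]
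The same is true with $L_a^+$ in place of $L_a$.
\end{theorem}

\begin{proof}
Put $w = \pi_x(\theta)$. If $\pi_x(\vartheta) \geq w$, then $\Q = w \, \delta_\vartheta + (1-w) \, \delta_{\hat\theta_x}$ is in the credal set: a set containing $\hat\theta_x$ has possibility 1, and any other set of positive mass contains $\vartheta$ and has mass $w \leq \pi_x(\vartheta)$. So $\uPi_x \ell_a \geq \Q\ell_a$, and the supremum over $\vartheta$ gives
\begin{equation}
\label{eq:mix}
\uPi_x \ell_a \geq w \, L_a^+(x,\theta) + (1-w) \, \ell_a(\hat\theta_x).
\end{equation}
Hence every ratio in the statement is at least $w = \pi_x(\theta)$, and \eqref{eq:valid} applies.
\end{proof}

The comparison with the oracle follows, including for an action chosen from the data, such as the minimizer of $a \mapsto \uPi_x\ell_a$.

\begin{corollary}
\label{cor:oracle}
For every $\theta \in \TT$, every $\alpha \in [0,1]$, and every rule $x \mapsto a(x)$,
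\[ \prob_\theta\Bigl\{ \frac{\uPi_X \ell_{a(X)}}{\ell_{a(X)}(\theta)} \leq \alpha \Bigr\} \leq \prob_\theta\Bigl\{ \inf_{a \in \action} \frac{\uPi_X \ell_a}{\ell_a(\theta)} \leq \alpha \Bigr\} \leq \alpha. \]
\end{corollary}

\begin{proof}
Since $L_a^+(x,\theta) \geq \ell_a(\theta)$, \eqref{eq:mix} gives $\uPi_x\ell_a \geq \pi_x(\theta)\,\ell_a(\theta)$ for all $a$. Now use \eqref{eq:valid}.
\end{proof}

\subsection{Examples}
\label{SS:examples}

\begin{ex}
\label{ex:ties}
Ties matter. \citet{mpw} deduce their oracle comparison from the inequality $L_a(x,\theta) \geq \ell_a(\theta)$, which can fail. Let $X \sim \nm(\theta,1)$, so that $\pi_x(\vartheta) = 2\Phi(-|x-\vartheta|)$, with $\Phi$ the standard normal distribution function. Take the testing loss $\ell_a(\vartheta) = 1(\vartheta \leq 0)$ and $\theta=0$. For $x > 0$, the values strictly more plausible than $\theta$ form the interval $(0,2x)$, so $L_a(x,0) = 0$ while $\ell_a(0)=1$. Using $L_a^+$ removes the difficulty.
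\end{ex}

\begin{ex}
\label{ex:sharp}
Nothing is lost by using only two points. Fix $\theta$ and consider a single action with loss $\ell_a(\vartheta) = 1(\vartheta=\theta)$. Then $L_a^+(x,\theta)=1$ and, by \eqref{eq:upper} and \eqref{eq:mix}, $\uPi_x\ell_a = \pi_x(\theta)$. So the $L^+$ version of $\ratio_0(x,\theta)$ equals $\pi_x(\theta)$. That version of Theorem~\ref{thm:main}, asserted for all losses, is therefore equivalent to validity, and its bound is attained whenever $\pi_X(\theta)$ is uniformly distributed.
\end{ex}

\subsection{Comparison with the Choquet integral argument}
\label{SS:compare}

Inequality \eqref{eq:mix}, with $L_a$ in place of $L_a^+$, is due to \citet{mpw}, as is the final appeal to validity. The difference is in how the inequality is obtained. They first replace \eqref{eq:upper} by \eqref{eq:choquet}, under a standing previsibility assumption on the loss. They then split the integral at $\pi_x(\theta)$ and bound each piece by monotonicity of the integrand, which gives a Markov inequality of the kind in \citet{wang2011}. The proof above replaces all of this with one check that a distribution belongs to the credal set. It needs no representation theorem, no previsibility, and no integration beyond a weighted average of two numbers.

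It also applies where no Choquet representation exists. Only the distributions $w\,\delta_\vartheta + (1-w)\,\delta_{\hat\theta_x}$ with $0 \leq w \leq \pi_x(\vartheta)$ were used, so Theorem~\ref{thm:main} holds, with the same proof, for the upper envelope of any collection that contains them. The smallest such envelope is
\begin{equation}
\label{eq:small}
\mathsf{S}_x \ell_a = \ell_a(\hat\theta_x) + \sup_{\vartheta \in \TT} \pi_x(\vartheta) \{\ell_a(\vartheta) - \ell_a(\hat\theta_x)\},
\end{equation}
a centered form of Shilkret's integral. It agrees with $\uPi_x$ on indicators but can be much smaller on other losses. In the Gaussian model of Example~\ref{ex:ties}, with squared error loss and $a=x$, the integral \eqref{eq:choquet} equals 1, whereas \eqref{eq:small} equals $\sup_{z>0} 2z^2\Phi(-z) \approx 0.33$.

\subsection{Risk assessment properties: large-sample}
\label{SS:large}

Theorem~\ref{thm:main} keeps the IM assessment from being too small. Theorem~2 of \citet{mpw} addresses the opposite concern, by showing that the assessment converges to the oracle's for iid data $X^n = (X_1,\ldots,X_n)$. Their proof approximates the contour by a Gaussian one, using the Bernstein--von Mises theorem of \citet{mw2025}, and then analyzes the Gaussian Choquet integral. But the limiting shape of the contour is irrelevant to this question. It is enough that compact sets not containing $\Theta$ have vanishing possibility, and this can be checked directly.

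\begin{theorem}
\label{thm:limit}
Assume Conditions C1--C2 of Appendix~\ref{AA:conditions}. If $\ell_a$ is non-negative and continuous, with compact support in $\TT$, then $\uPi_{X^n}\ell_a \to \ell_a(\Theta)$ in $\prob_\Theta$-probability. The convergence is uniform over any family of such losses that is uniformly bounded, equicontinuous, and supported in a common compact subset of $\TT$.
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{AA:proof}.
\end{proof}

A common compact support is not part of the original statement, but the original proof also uses it, since it compares the two contours on a single compact set. The differences in the model assumptions are described in Appendix~\ref{AA:conditions}.

\section{Conclusion}
\label{S:conclusion}

The decision-making reliability of a possibilistic IM rests on two facts. The contour at the true value is a p-value, and the credal set allows that much mass to be moved from the maximum likelihood estimator to any point at least as plausible as the truth. The Choquet integral remains the natural way to compute the assessment, but the guarantee does not depend on it.

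Since the smaller assessment \eqref{eq:small} has the same guarantee, Theorem~\ref{thm:main} alone does not single out the upper expectation over the full credal set. It would be interesting to compare the frequentist risks of the actions that the two assessments recommend.

\appendix

\section{Further technical details}
\label{A:details}

\subsection{The Choquet integral as a definition}
\label{AA:choquet}

For $\Q \in \cred(\uPi_x)$,
\[ \Q\ell_a = \int_0^\infty \Q(\ell_a > t) \, dt \leq \int_0^\infty \uPi_x(\ell_a > t) \, dt. \]
The last integral equals \eqref{eq:choquet}, because both give the area of the open planar set $\bigcup_\vartheta \, (0,\pi_x(\vartheta)) \times (0,\ell_a(\vartheta))$. So \eqref{eq:choquet} is at least \eqref{eq:upper}. Inequality \eqref{eq:mix}, and hence Theorem~\ref{thm:main}, therefore holds under either definition.

\subsection{Large-sample results from Section~\ref{SS:large}}

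\subsubsection{Conditions}
\label{AA:conditions}

Here $\TT \subseteq \RR^D$ is open and $p_\theta > 0$ is the density of a single observation.

\begin{asmp}
For every compact $K \subset \TT$:
\begin{itemize}
\item[C1.] there is a function $m \geq 0$, which may depend on $K$, with $\sup_{\theta \in K} \prob_\theta m < \infty$ and
\[ |\log p_\theta(x) - \log p_\vartheta(x)| \leq m(x) \, \|\theta-\vartheta\| \quad \text{for all $x$ and all $\theta,\vartheta \in K$}; \]
\item[C2.] for every $\eta > 0$, $\sup_{\theta \in K} \prob_\theta\{\|\hat\theta_{X^n} - \theta\| > \eta\} \to 0$, where the event includes any samples for which $\hat\theta_{X^n}$ does not exist.
\end{itemize}
\end{asmp}

Condition C2 implies that distinct parameter values give distinct distributions. The conditions listed by \citet{mpw} are continuous differentiability in quadratic mean, non-singular Fisher information, and consistency of $\hat\theta_{X^n}$. The result they invoke \citep[][Theorem~1]{mw2025} assumes, in addition, a global Lipschitz bound on the log-density with a square-integrable $m$. Conditions C1--C2 drop differentiability and Fisher information, make the Lipschitz bound local, and use only a first moment. On the other hand, they require the moment bound and the consistency to be uniform on compact sets, which those papers do not state. So Theorem~\ref{thm:limit} is a variant of the original result, and is not claimed to contain it.

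The listed conditions cannot suffice on their own, because they give too little control of the likelihood as a function of $\theta$.

\begin{ex}
\label{ex:versions}
Let $\prob_\theta = \nm(\theta,1)$, $\theta \in \RR$, and let $\phi < 1$ be the standard normal density. For a non-empty finite set $S \subset \RR$, write $\bar S$ for its mean. There is an injection $g$ from such sets into $\RR$ with $|g(S) - \bar S| \leq 1/|S|$. To construct it, choose pairwise disjoint Cantor sets, one inside each of the countably many intervals $[j/k,(j+1)/k)$, with $j \in \mathbb{Z}$ and $k \geq 1$. Then map the $k$-point sets whose mean lies in that interval into its Cantor set by a Borel injection. Define
\[ p_\theta(x) = \begin{cases} 2^{1/|S|} & \text{if $\theta = g(S)$ and $x \in S$}, \\ \phi(x-\theta) & \text{otherwise}. \end{cases} \]
Each Gaussian density has been changed at finitely many points, so the quadratic mean and Fisher information conditions still hold.

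Suppose the sample consists of $n$ distinct values, forming a set $S$. The likelihood is less than 1 off the range of $g$, and at $g(S')$ it is
\[ 2^{|S \cap S'|/|S'|} \prod_{x \in S \setminus S'} \phi\{x - g(S')\}. \]
Its maximum is 2, attained only at $g(S)$. Thus the maximum likelihood estimator is within $1/n$ of the sample mean, and C2 holds.

Now take $\theta = g(S \cup \{y\})$ with $y \notin S$. The observed relative likelihood at $\theta$ exceeds $1/2$, while that of a fresh sample from $\prob_\theta$ is almost surely less than $1/2$. So the contour equals 1 at $\theta$, and $\delta_\theta$ is in the credal set. As $y$ varies, these points $\theta$ come within $2/n$ of every real number. Consequently, for every non-negative, continuous, compactly supported loss, $\uPi_{X^n}\ell_a \to \sup \ell_a$ almost surely, whatever the value of $\ell_a(\Theta)$.
\end{ex}

The Lipschitz condition excludes this example, so it does not conflict with the theorem of \citet{mw2025}.

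\subsubsection{Proof of Theorem~\ref{thm:limit}}
\label{AA:proof}

We first show that
\begin{equation}
\label{eq:vanish}
\uPi_{X^n}(H) \to 0 \text{ in $\prob_\Theta$-probability, for every compact $H \subset \TT \setminus \{\Theta\}$}.
\end{equation}
As in the analysis of attained levels by \citet{bahadur1967}, the statistic is bounded under the true distribution and its tail is bounded under the hypothesized one. The first bound uses a covering argument in the manner of \citet{wald1949}.

Assume $H$ is non-empty. Choose $r > 0$ so that the set $K$ of points at distance at most $r$ from $H \cup \{\Theta\}$ lies in $\TT$. Take $m$ from C1 for this $K$, and put
\[ B = 1 + \sup_{\theta \in K} \prob_\theta m, \qquad \bar m_n = \frac1n \sum_{i=1}^n m(X_i), \qquad G_n(\theta) = \frac1n \sum_{i=1}^n \log \frac{p_\Theta(X_i)}{p_\theta(X_i)}. \]
On $K$, the function $G_n$ is $\bar m_n$-Lipschitz. Its mean under $\prob_\Theta$ is a Kullback--Leibler divergence, which is finite and continuous on $K$ by C1, and positive on $H$ by identifiability. The mean is therefore at least $3c$ on $H$, for some $c > 0$. Take a finite $(c/B)$-net in $H$. By the law of large numbers, with probability tending to 1, we have $\bar m_n \leq B$ and $G_n \geq 2c$ on the net. On this event, $G_n \geq c$ throughout $H$, so $R(X^n,\theta) \leq e^{-nG_n(\theta)} \leq e^{-nc}$ for all $\theta \in H$. By \eqref{eq:contour}, $\uPi_{X^n}(H)$ is then at most the non-random number
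\[ b_n = \sup_{\theta \in H} \prob_\theta\{R(X^n,\theta) \leq e^{-nc}\}. \]
If $\theta \in H$ and $\|\hat\theta_{X^n} - \theta\| \leq \eta$, where $0 < \eta \leq r$, then C1 gives $-\log R(X^n,\theta) \leq n \eta \, \bar m_n$. Markov's inequality for $\bar m_n$ now yields
\[ b_n \leq \sup_{\theta \in H} \prob_\theta\{\|\hat\theta_{X^n} - \theta\| > \eta\} + B\eta/c. \]
Let $n \to \infty$, using C2, and then let $\eta \to 0$. This shows that $b_n \to 0$ and proves \eqref{eq:vanish}.

For the theorem, it is enough to treat a family of losses, since a single loss is a special case. Let $M$ be their common bound and $\mathscr{L}$ a compact set containing their supports. Given $\eps > 0$, choose an open neighborhood $U$ of $\Theta$ on which $|\ell_a - \ell_a(\Theta)| \leq \eps$ for all $a$, and put $H = \mathscr{L} \setminus U$. Then $\ell_a \leq \ell_a(\Theta) + \eps + M 1_H$ on all of $\TT$. Every member of the credal set gives $H$ mass at most $\uPi_{X^n}(H)$, and one member is the point mass at $\hat\theta_{X^n}$. So, whenever $\hat\theta_{X^n} \in U$,
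\[ \ell_a(\Theta) - \eps \leq \uPi_{X^n}\ell_a \leq \ell_a(\Theta) + \eps + M \, \uPi_{X^n}(H) \quad \text{for all $a$}. \]
By C2 and \eqref{eq:vanish}, $\sup_a |\uPi_{X^n}\ell_a - \ell_a(\Theta)| \leq 2\eps$ with probability tending to 1. \qed

\end{document}
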